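\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\<{\leqslant}
\def\>{\geqslant}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\Re{\mathrm{Re\,}}
\def\Tr{\mathrm{Tr}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\mZ{\mathbb{Z}}
\def\mT{\mathbb{T}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\ox{\otimes}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}

\title{\bf An Inverse-Square Law for the Cost of Decentralisation in Coherent
LQG Control of Translation Invariant Quantum Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the mean square performance per site which is lost when a
translation invariant network of linear quantum stochastic systems is controlled
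by a linear coherent controller of interaction range $R$ instead of a centralised
one. In regular classical problems, this loss is exponentially small in $R$. We
show that, for coherent controllers with bounded coefficients and bounded
closed-loop relaxation time, the worst case is $R^{-2}$. For every finite-range
plant and weight, in every lattice dimension, a centralised controller of this
kind can be replaced with a physically realizable, translation invariant
controller of range $R$ at an additional cost $O(R^{-2})$. The order of the new
controller grows with $R$, but any exponent below two is achieved with an order
independent of $R$. Conversely, we solve a cooling problem for a nearest
neighbour lattice of cavities over controllers of all orders, with direct
feedthrough allowed and no control penalty. For this plant, every stabilising
controller of range $R$ with coefficients under a fixed bound loses at least a
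constant multiple of $R^{-2}$.
\end{abstract}

\section{Introduction}

Periodic arrays of optical cavities or superconducting resonators are most
naturally controlled by hardware with the same periodic layout, where each unit
exchanges signals with a limited number of neighbours. A centralised controller,
which connects every site to every other, has more freedom, but its wiring does
not scale. It is therefore important to know how fast the loss due to
decentralisation decreases with the interaction range $R$ of the controller.

For classical linear systems, the answer is known. Bamieh, Paganini and Dahleh
\cite{BPD_2002} showed that, under regularity assumptions, the optimal controller
for a spatially invariant plant is spatially invariant and has exponentially
decaying gains. Exponential bounds on the performance loss have since been
obtained for more general networks \cite{SLQWA_2023,ZM_2026}. These results
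justify the practice of computing a centralised controller and truncating it.

In coherent quantum linear quadratic Gaussian (CQLQG) control \cite{NJP_2009},
the controller is itself an open quantum harmonic oscillator. The coefficients of
its quantum stochastic differential equations (QSDEs) \cite{HP_1984} have to
satisfy physical realizability (PR) conditions \cite{JNP_2008}. These quadratic
constraints are destroyed by truncation. They also invalidate the classical
Riccati solution, whose analytic dependence on the wavenumber is the source of
exponential decay.

Vladimirov and Petersen \cite{VP_2014} obtained PR conditions and the mean square
cost per site for translation invariant quantum networks, and named decentralised
CQLQG control as the intended application. Later work gave first-order optimality
conditions for directly coupled controllers of fixed order and range
\cite{SVP_2015}, and PR conditions and risk-sensitive costs on general lattices
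\cite{VP_2022}. In a related open-loop problem, Li et al.\ \cite{L_2026} found a
noise gap between nearest neighbour and longer-range reservoirs in two amplifier
chains with bounded coupling rates. To our knowledge, the dependence of the CQLQG
cost on the controller range has not been determined.

We determine its worst-case behaviour for linear controllers with field-mediated
coupling, when the controller coefficients and the closed-loop relaxation time
are bounded independently of $R$. For any finite-range plant and weight, every
such centralised controller can be localised to range $R$, with exact PR, at a
loss $O(R^{-2})$ and with the bounds enlarged by a constant
(Theorem~\ref{th:upper}). The original controller need not be translation
invariant, and the constants do not depend on its order. A loss
$O(R^{-2+\varepsilon})$ is achievable with an order independent of $R$
(Theorem~\ref{th:order}). In the other direction, a ridge in the optimal cost as
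a function of the wavenumber forces a polynomial loss (Theorem~\ref{th:ridge}).
Such a ridge occurs in the cooling of a nearest neighbour lattice of cavities,
where the loss is exactly of order $R^{-2}$ (Theorems~\ref{th:exact}
and~\ref{th:sharp}). Hence, the classical principle of exponential localisation
fails for coherent control. For plants whose centralised optimum cannot be
approached within fixed bounds, we prove convergence to that optimum but no rate.

The localised controller contains replicas of the plant, which are combined with
the real plant by a lossless spatial filter bank. This construction borrows from
paraunitary filter banks \cite{V_1993}, from the quadratic partitions of unity in
the IMS localisation formula \cite{CFKS_1987}, and from the mixing of independent
copies on beam splitters \cite{WGC_2006}. The example extends the single-cavity
problem which Hamerly and Mabuchi \cite{HM_2013} optimised numerically.

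The sections are arranged as follows. Sections~\ref{sec:net} and~\ref{sec:cost}
specify the networks and the control problem. Section~\ref{sec:rep} describes
controllers with plant replicas. These are used in Sections~\ref{sec:upper}
and~\ref{sec:order} to obtain the upper bounds. Section~\ref{sec:lower} gives a
general lower bound. Section~\ref{sec:cav} solves the cavity problem and shows
that the inverse-square law is sharp.

\section{Plant and controller networks}\label{sec:net}

A translation invariant operator $(Qx)_j=\sum_k Q_kx_{j-k}$ on the lattice
$\mZ^d$ is identified with its \emph{symbol}
$Q(\varphi)=\sum_k\re^{-ik\cdot\varphi}Q_k$ on the torus
$\mT^d:=(\mR/2\pi\mZ)^d$. The symbol is \emph{real} if
$Q(-\varphi)=\overline{Q(\varphi)}$, that is, if the matrices $Q_k$ are real. It
has \emph{range} $R$ if $Q_k=0$ for $|k|_\infty>R$. Integrals over $\mT^d$ use
the normalised Lebesgue measure, and $\|\cdot\|$ is the operator norm. All signal
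dimensions are even, and
$$
    J:=I\ox\begin{bmatrix}0&1\\-1&0\end{bmatrix}
$$
has the order required by the context.

Each site $k$ carries $n$ plant variables $x_k$ and $\nu\>0$ controller variables
$\xi_k$. We call $\nu$ the \emph{order} of the controller. The variables satisfy
$[x_j,x_k^{\rT}]=2i\delta_{jk}J$, $[\xi_j,\xi_k^{\rT}]=2i\delta_{jk}J$ and
$[x_j,\xi_k^{\rT}]=0$. They are driven by independent quantum Wiener processes
$w_k$, $\omega_k$ in the vacuum state, with Ito matrix $I+iJ$, according to the
QSDEs
\begin{align}
\label{plant}
    \rd x&=Ax\,\rd t+B\,\rd w+E\,\rd\eta,
    &\rd y&=Cx\,\rd t+D\,\rd w,\\
\label{cont}
    \rd\xi&=a\xi\,\rd t+b\,\rd\omega+e\,\rd y,
    &\rd\eta&=c\xi\,\rd t+g\,\rd\omega+f\,\rd y.
\end{align}
The constant matrix $D$ consists of conjugate pairs of rows of an identity matrix
and selects the fields sent to the controller. The plant is specified by a triple
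$\Pi:=(H,B,E)$ of real symbols of finite range $r$, with $H=H^*$, through
\begin{equation}
\label{AC}
    A=JH+\tfrac12(BJB^*+EJE^*)J,\qquad C=DJB^*J.
\end{equation}
This parameterises the PR conditions \cite{JNP_2008},
\cite[Theorem 3.1]{VP_2022}
\begin{equation}
\label{PRplant}
    AJ+JA^*+BJB^*+EJE^*=0,\qquad JC^*+BJD^*=0,\qquad DJD^*=J.
\end{equation}
For the controller, these conditions take the form $\Delta(K)=0$, where
\begin{equation}
\label{PR}
    K:=\begin{bmatrix}a&b&e\\c&g&f\end{bmatrix},
    \qquad
    \Delta(K):=\begin{bmatrix}aJ+Ja^*&Jc^*\\cJ&-J\end{bmatrix}
    +\begin{bmatrix}b&e\\g&f\end{bmatrix}J
     \begin{bmatrix}b&e\\g&f\end{bmatrix}^*.
\end{equation}
The matrix $\Delta(K)$ is always skew-Hermitian. The order and the number of
noise channels of the controller are arbitrary.

Let $v_k$ consist of $x_k$ and the drift of $\eta_k$. The closed-loop system,
with state $(x,\xi)$, noise $(w,\omega)$ and output $v$, has the matrices
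\begin{equation}
\label{ABC}
    \cA:=\begin{bmatrix}A+EfC&Ec\\eC&a\end{bmatrix},\quad
    \cB:=\begin{bmatrix}B+EfD&Eg\\eD&b\end{bmatrix},\quad
    \cC:=\begin{bmatrix}I&0\\fC&c\end{bmatrix}.
\end{equation}
Substitution of (\ref{PRplant}) shows that, for a PR controller,
\begin{equation}
\label{PRloop}
    \cA J+J\cA^*+\cB J\cB^*
    =\begin{bmatrix}0&E\\I&0\end{bmatrix}\Delta(K)
     \begin{bmatrix}0&E\\I&0\end{bmatrix}^*=0.
\end{equation}
At a fixed wavenumber, (\ref{AC})--(\ref{PRloop}) are relations between complex
matrices. We will also use the words \emph{plant} and \emph{controller} for
constant complex matrices $\Pi$ and $K$ of compatible sizes with $H=H^*$ and
$\Delta(K)=0$. Sums, direct sums and products are applied to each of the three
matrices in $\Pi$, and $\|\Pi\|$ is the largest of their norms.

\section{Mean square cost and admissible controllers}\label{sec:cost}

If $\cA$ is Hurwitz, define the output covariance and the \emph{relaxation time}
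by
\begin{align}
\label{Z}
    Z(\Pi,K)&:=\cC P\cC^*,&&\cA P+P\cA^*+\cB\cB^*=0,\\
\label{tau}
    \tau(\Pi,K)&:=\|X\|,&&\cA X+X\cA^*+I=0.
\end{align}
Fix a real weighting symbol $\Sigma(\varphi)\succcurlyeq0$ of finite range. The
cost density and its optimal value are
\begin{equation}
\label{F}
    F(\varphi,K):=\Tr\big(\Sigma(\varphi)Z(\Pi(\varphi),K)\big),
    \qquad F_*(\varphi):=\inf_KF(\varphi,K),
\end{equation}
where the infimum is over controllers of all sizes, and $F=\tau=+\infty$ if $\cA$
is not Hurwitz. As an infimum of upper semicontinuous functions, $F_*$ is
measurable. We put
$$
    \cE_*:=\int_{\mT^d}F_*(\varphi)\rd\varphi.
$$

A controller $K$ is \emph{$\kappa$-admissible} for a plant $\Pi$ if
$$
    \|K\|\<\kappa,\qquad\tau(\Pi,K)\<\kappa.
$$
The first bound is what makes the range a real restriction, since arbitrarily
fast internal modes could serve as relays. The second is a stability margin. We
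always take $\kappa\>\max(2,\max_\varphi\|\Pi(\varphi)\|)$. The size of a
controller can then be increased without affecting its cost or admissibility, by
adding unused noise channels and decoupled modes with $a=-I/2$, $b=I$. We will
compare three kinds of controllers.

A \emph{fragment controller} is any real controller for the $N^d$ plant sites
with periodic boundary conditions, regarded as a single plant. It need not have
any spatial structure. Its cost per site $\cE_N$ is the steady-state mean value
of $N^{-d}\sum_{j,k}v_j^{\rT}\Sigma_kv_{j-k}$, where $j$ runs over the fragment
and $j-k$ is taken modulo $N$.

A \emph{design} is a measurable family of controllers $K(\varphi)$ of a common
size, which need not be continuous or real. It is $\kappa$-admissible if
$K(\varphi)$ is $\kappa$-admissible for $\Pi(\varphi)$ at every $\varphi$. Its
cost is
\begin{equation}
\label{cE}
    \cE(K):=\int_{\mT^d}F(\varphi,K(\varphi))\rd\varphi\>\cE_*.
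\end{equation}

A \emph{controller of range $R$} is a design which is a real symbol of range $R$.
It describes a translation invariant network (\ref{cont}), and is
\emph{stabilising} if $\cA(\varphi)$ is Hurwitz for all $\varphi$. Its fragment
costs $\cE_N$ are then Riemann sums for (\ref{cE}), so that $\cE(K)$ is the cost
per site in the thermodynamic limit, as in \cite[Theorem 3]{VP_2014}.

Below, the constants in $O(\cdot)$ depend only on the plant network, the weight
and $\kappa$. They do not depend on the controller size, due to the following
lemma.

\begin{lem}
\label{lem:smooth}
For every $\kappa$, there are $\epsilon,M>0$, independent of the matrix sizes,
with the following property. Suppose $\|\Pi\|$, $\|K\|$ and $\tau(\Pi,K)$ do not
exceed $\kappa$. Then, in the ball of radius $\epsilon$ about $(\Pi,K)$, with the
condition $\Delta=0$ not imposed, $\tau\<2\kappa$, and $Z$ and its first two
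derivatives are bounded by $M$.
\end{lem}
\begin{proof}
The blocks in (\ref{ABC}) are fixed polynomials in $J$, $D$, the blocks of $\Pi$,
$K$ and their adjoints. Hence, they and their derivatives have bounds independent
of the sizes. If $\|\cA'-\cA\|\<1/(4\kappa)$, then the matrix $X\succ0$ from
(\ref{tau}) satisfies $\cA'X+X\cA'^*\preccurlyeq-I/2$. Therefore, $\cA'$ is
Hurwitz, and its solution of (\ref{tau}) does not exceed $2X$. The map
$Y\mapsto\int_0^\infty\re^{t\cA'}Y\re^{t\cA'^*}\rd t$ preserves order, so its
norm on Hermitian matrices is at most $2\kappa$. It remains to differentiate
(\ref{Z}) twice.
\end{proof}

\section{Controllers with plant replicas}\label{sec:rep}

Suppose all dimensions of a plant $\wh\Pi$ are $m$ times those of $\Pi$, with
$I_m\ox D$ in place of $D$. A matrix $U\in\mC^{m\times m}$ acts on each signal of
$\wh\Pi$ (state, noise, input and output) as $U\ox I$, which commutes with $J$.
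We omit the factor $I$, also for vectors $u\in\mC^m$. If $\Pi$ splits off from
$\wh\Pi$ after a unitary rotation, then the rest of $\wh\Pi$ can be built into
the controller.

\begin{lem}
\label{lem:rep}
Suppose $U$ is unitary with first column $u$, and $U^*\wh\Pi U=\Pi\oplus\Pi'$.
Given a controller $\wh K$ for $\wh\Pi$, partition its rotated matrices
accordingly:
$$
    \wh eU=\begin{bmatrix}e_1&e_2\end{bmatrix},\quad
    U^*\wh c=\begin{bmatrix}c_1\\c_2\end{bmatrix},\quad
    U^*\wh g=\begin{bmatrix}g_1\\g_2\end{bmatrix},\quad
    U^*\wh fU=\begin{bmatrix}f_{11}&f_{12}\\f_{21}&f_{22}\end{bmatrix}.
$$
Then, with primes marking the matrices of $\Pi'$,
\begin{equation}
\label{Krep}
    K:=\left[\begin{array}{cc|cc|c}
    A'+E'f_{22}C'&E'c_2&B'+E'f_{22}D'&E'g_2&E'f_{21}\\
    e_2C'&\wh a&e_2D'&\wh b&e_1\\\hline
    f_{12}C'&c_1&f_{12}D'&g_1&f_{11}
    \end{array}\right]
\end{equation}
is a controller for $\Pi$. If $\wh K$ stabilises $\wh\Pi$, then
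\begin{equation}
\label{Zrep}
    \tau(\Pi,K)=\tau(\wh\Pi,\wh K),\qquad Z(\Pi,K)=u^*Z(\wh\Pi,\wh K)u.
\end{equation}
\end{lem}
\begin{proof}
The rotated controller $\wt K$ satisfies $\Delta(\wt K)=0$ because $U$ commutes
with $J$. Substituting (\ref{Krep}) into (\ref{PR}) and using (\ref{PRplant}) for
$\Pi'$ gives
$$
    \Delta(K)=T\Delta(\wt K)T^*=0,\qquad
    T:=\begin{bmatrix}0&0&E'\\I&0&0\\0&I&0\end{bmatrix}.
$$
By (\ref{ABC}), the pairs $(\Pi,K)$ and $(\Pi\oplus\Pi',\wt K)$ have the same
matrices $\cA$, $\cB$. The output of the first pair is the part of the output of
the second which belongs to $\Pi$. The second pair is unitarily equivalent to
$(\wh\Pi,\wh K)$, and (\ref{Zrep}) follows.
\end{proof}

The blocks of (\ref{Krep}) are polynomials of degree at most three in the blocks
of $\Pi'$, $\wt K$ and their adjoints. Thus, the construction takes bounded
matrices to bounded matrices and real symbols to real symbols.

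\section{Localisation with an inverse-square loss}\label{sec:upper}

We will now sample a centralised controller on a grid of wavenumbers and give
each sample its own replica of the plant. A filter bank makes the real plant, at
wavenumber $\varphi$, a superposition of the replicas whose grid points are close
to $\varphi$.

\begin{thm}
\label{th:upper}
For every $\kappa$, there are $\kappa'$, $M$, $R_0$, depending only on the plant,
the weight and $\kappa$, such that the following hold for all $R\>R_0$.
\begin{enumerate}
\item[(a)] For any $\kappa$-admissible design $K$ of order $\nu$, there is a
$\kappa'$-admissible controller $K_R$ of range $R$ and order at most
$R^d(n+\nu)$ with
$$
    \cE(K_R)\<\cE(K)+MR^{-2}.
$$
\item[(b)] For any $N\>R$ and any $\kappa$-admissible fragment controller with
cost per site $\cE_N$, there is a $\kappa'$-admissible controller $K_R$ of range
$R$ with $\cE(K_R)\<\cE_N+MR^{-2}$.
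\end{enumerate}
\end{thm}
\begin{proof}
Put $L:=\lfloor R/4\rfloor$, and let $\cE_0$ denote $\cE(K)$ in case (a) and
$\cE_N$ in case (b).

\emph{Sampling.} We first find a grid
$G=\theta_0+\frac{2\pi}{N}\mZ^d\subset\mT^d$ with $N>L$, and $O(1)$-admissible
controllers $K_\theta$ for $\Pi(\theta)$, such that
\begin{equation}
\label{grid}
    N^{-d}\sum_{\theta\in G}F(\theta,K_\theta)\<\cE_0.
\end{equation}
In case (a), take $N=L+1$ and $K_\theta=K(\theta)$. The mean of the left-hand
side over $\theta_0$ is $\cE_0$, so some $\theta_0$ satisfies (\ref{grid}). In
case (b), take $\theta_0=0$. The discrete Fourier transform reduces the plant
fragment to $\bigoplus_{\theta\in G}\Pi(\theta)$. Lemma~\ref{lem:rep}, with the
mode $\theta$ placed first, provides $K_\theta$. Since the weight is diagonalised
by the same transform, (\ref{grid}) holds with equality. After enlarging
$\kappa$, we can assume that all $K_\theta$ are $\kappa$-admissible.

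To make the construction real, we use $m:=2N^d$ indices
$\iota\in G\times\{+,-\}$. Put $(\theta_\iota,K_\iota):=(\theta,K_\theta)$ for
$\iota=(\theta,+)$, and $(\theta_\iota,K_\iota):=(-\theta,\overline{K_\theta})$
for $\iota=(\theta,-)$. The two pairs have the same cost and relaxation time.
Complex conjugation, combined with the exchange of $+$ and $-$, is an antiunitary
involution of $\mC^m$. Reality is understood with respect to an orthonormal basis
of its fixed vectors. In this basis, the constant controller
$\wh K:=\bigoplus_\iota K_\iota$ is real.

\emph{The filter bank.} Let $\chi_p$ be proportional to
$\prod_{\alpha=1}^d\sin^2(\pi p_\alpha/L)$ for $p\in\{0,\ldots,L\}^d$ and zero
otherwise, with $\sum_p\chi_p^2=1$. Put
$$
    \wh\chi(\varphi):=\sum_p\chi_p\re^{ip\cdot\varphi},\qquad
    \rho(\varphi):=\sum_{\alpha=1}^d(2-2\cos\varphi_\alpha).
$$
The function $\rho$ is comparable to the squared distance from $0$ on $\mT^d$.
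Since $N>L$, the vectors $\phi_p:=m^{-1/2}(\re^{-ip\cdot\theta_\iota})_\iota$,
with $p\in\{0,\ldots,L\}^d$, are real and orthonormal. Choose a real orthogonal
matrix $U_0$ with first column $\sum_p\chi_p\phi_p$. Then
$$
    U(\varphi):=\Big(I+\sum_p(\re^{ip\cdot\varphi}-1)\phi_p\phi_p^*\Big)U_0
$$
is a real unitary symbol whose first column has the components
$u_\iota(\varphi)=m^{-1/2}\wh\chi(\varphi-\theta_\iota)$.

Up to sign, the Fourier coefficients of $\rho\wh\chi$ form the discrete Laplacian
of $\chi$. They are supported in $\{0,\ldots,L\}^d$. Their $\ell^2$-norm is
$O(L^{-2})$, because $\sin^2(\pi t)$, extended by zero outside $[0,1]$, has a
Lipschitz derivative. Orthonormality of the $\phi_p$ and the Parseval identity
give
\begin{equation}
\label{moment}
    \sum_\iota|u_\iota(\varphi)|^2\rho(\varphi-\theta_\iota)^2
    =\int_{\mT^d}\rho^2|\wh\chi|^2=O(L^{-4})
\end{equation}
for every $\varphi$. By the Cauchy--Schwarz inequality,
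$\int\rho|\wh\chi|^2=O(L^{-2})$.

\emph{The replicas.} The controller $K_\iota$ need not stabilise $\Pi(\varphi)$
when $\varphi$ is far from $\theta_\iota$. We therefore pair it with the modified
plant
$$
    \Pi_\iota(\varphi):=\Pi(\theta_\iota)
    +\psi(\varphi-\theta_\iota)\big(\Pi(\varphi)-\Pi(\theta_\iota)\big),
    \qquad\psi:=\Big(1-\frac{\rho}{4d}\Big)^s.
$$
Since $\max(\psi\sqrt\rho)\to0$ as $s\to\infty$, we can fix an integer $s=O(1)$
for which $(\Pi_\iota(\varphi),K_\iota)$ stays in the ball of
Lemma~\ref{lem:smooth} about $(\Pi(\theta_\iota),K_\iota)$ for all $\varphi$.
Then $\wt\Pi:=\bigoplus_\iota\Pi_\iota$ is a real symbol of range $r+s$, and
$\tau(\wt\Pi,\wh K)\<2\kappa$.

Since $1-\psi=O(\rho)$, we have
$\|\Pi_\iota(\varphi)-\Pi(\varphi)\|=O(\rho(\varphi-\theta_\iota))$. By
(\ref{moment}), both $\wt\Pi u-u\Pi$ and $u^*\wt\Pi-\Pi u^*$ are $O(L^{-2})$ in
norm. Let $\Pi'$ be the lower right block of $U^*\wt\Pi U$, complementary to $u$,
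and put
$$
    \wh\Pi:=U(\Pi\oplus\Pi')U^*.
$$
Then $\|\wh\Pi-\wt\Pi\|=O(L^{-2})$. For large $L$, Lemma~\ref{lem:smooth} yields
\begin{equation}
\label{close}
    \tau(\wh\Pi,\wh K)\<4\kappa,\qquad
    \|Z(\wh\Pi,\wh K)-Z(\wt\Pi,\wh K)\|=O(L^{-2}).
\end{equation}
Let $K_R(\varphi)$ be the controller (\ref{Krep}) obtained from
$\wh\Pi(\varphi)$, $\wh K$ and $U(\varphi)$. It is real and $O(1)$-admissible.
The symbols $\Pi'$ and $\wt K$ have range at most $L+r+s$, so that $K_R$ has
range at most $3(L+r+s)\<R$ for large $R$. In case (a), its order is
$(m-1)n+m\nu\<2(L+1)^d(n+\nu)\<R^d(n+\nu)$.

\emph{The cost.} Put
$F_\iota(\varphi):=\Tr(\Sigma(\varphi)Z(\Pi_\iota(\varphi),K_\iota))$. It follows
from (\ref{Zrep}) and (\ref{close}) that
$$
    F(\varphi,K_R(\varphi))
    =\frac1m\sum_\iota|\wh\chi(\varphi-\theta_\iota)|^2F_\iota(\varphi)
    +O(L^{-2}).
$$
By Lemma~\ref{lem:smooth}, the second derivatives of $F_\iota$ are $O(1)$, whence
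$$
    F_\iota(\theta_\iota+\varphi)+F_\iota(\theta_\iota-\varphi)
    =2F(\theta_\iota,K_\iota)+O(\rho(\varphi)).
$$
Now, $|\wh\chi|^2$ is an even probability density with
$\int\rho|\wh\chi|^2=O(L^{-2})$. Integration and (\ref{grid}) give
$\cE(K_R)=m^{-1}\sum_\iota F(\theta_\iota,K_\iota)+O(L^{-2})\<\cE_0+O(R^{-2})$.
\end{proof}

If the original controller has no feedthrough from $y$ to $\eta$, as in
\cite{NJP_2009}, then neither has $K_R$, since $f_{11}=u^*\wh fu$. The theorem
also identifies $\cE_*$ as the centralised optimum per site.

\begin{cor}
\label{cor:opt}
Suppose $F_*(\varphi)<+\infty$ for all $\varphi$. Then $\cE_*$ is the infimum of
$\cE$ over stabilising controllers of finite range. Moreover, for large $N$,
every $\kappa$-admissible fragment controller satisfies
$\cE_N\>\cE_*-O(N^{-2})$.
\end{cor}
\begin{proof}
The second assertion follows from (\ref{cE}) and Theorem~\ref{th:upper}(b) with
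$R=N$. For the first, let $K_1,K_2,\ldots$ be a sequence which is dense in the
set of controllers of every size. Let $F_k(\varphi)$ be the minimum of
$F(\varphi,K_j)$ over those $j\<k$ for which $K_j$ is $k$-admissible at
$\varphi$. Then $F_k\downarrow F_*$. By compactness of $\mT^d$, for large $k$,
the function $F_k$ is bounded and is the cost density of a $k$-admissible design.
Monotone convergence and Theorem~\ref{th:upper}(a) complete the proof.
\end{proof}

\section{Controllers of bounded order}\label{sec:order}

The order in Theorem~\ref{th:upper}(a) grows as $R^d$. This growth can be avoided
at an arbitrarily small loss in the exponent, by using one replica for many
separated grid points and switching it off between them.

\begin{thm}
\label{th:order}
For every $\kappa$ and integer $\ell\>1$, there are $\kappa'$, $M$, $R_0$,
depending only on the plant, the weight, $\kappa$ and $\ell$, with the following
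property. For any $\kappa$-admissible design $K$ of order $\nu$ and any $R\>R_0$,
there is a $\kappa'$-admissible controller $K_R$ of range $R$ and order at most
$2^{d+1}(n+\nu)$ such that
$$
    \cE(K_R)\<\cE(K)+MR^{-2\ell/(\ell+2)}.
$$
\end{thm}
\begin{proof}
In this proof, the implied constants may also depend on $\ell$.

\emph{Switching off.} For $0\<\alpha\<\pi/2$, write $\mathsf c:=\cos\alpha$ and
$\mathsf s:=\sin\alpha$. Deform a plant and a controller by attaching damping
channels of strength $\Gamma>0$:
\begin{align*}
    \Pi^\alpha&:=\big(\mathsf cH,\
       \begin{bmatrix}\mathsf cB&\sqrt{2\Gamma}\,\mathsf sI\end{bmatrix},\
       \mathsf cE\big),\\
    K^\alpha&:=\left[\begin{array}{c|ccc|c}
    \mathsf c^2a-\Gamma\mathsf s^2I&\mathsf cb&\sqrt{2\Gamma}\,\mathsf sI&0
       &\mathsf ce\\\hline
    \mathsf c^2c&\mathsf cg&0&\mathsf sI&\mathsf cf
    \end{array}\right].
\end{align*}
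The matrix $D$ is padded with zero columns. We have
$\Delta(K^\alpha)=\mathsf c^2\Delta(K)=0$. At $\alpha=0$, the pair differs from
$(\Pi,K)$ only by unused noise channels. At $\alpha=\pi/2$, it depends only on
$\Gamma$ and the matrix sizes.

Suppose $\|\Pi\|,\|K\|\<\kappa$ and $\tau(\Pi,K)\<2\kappa$. Since
$1-\mathsf c\<\mathsf s^2$, the deformed closed-loop matrix is
$\cA^\alpha=\cA-\Gamma\mathsf s^2I+O(\mathsf s^2)$, with the last term
independent of $\Gamma$. The matrix $X$ in (\ref{tau}) satisfies
$I/(2\|\cA\|)\preccurlyeq X\preccurlyeq2\kappa I$. We can therefore fix
$\Gamma=O(1)$ so that $\cA^\alpha X+X\cA^{\alpha*}\preccurlyeq-I$. Then
$\tau(\Pi^\alpha,K^\alpha)\<2\kappa$ for all $\alpha$.

\emph{A smooth design.} Let $N$ be large and even, put $\delta:=2\pi/N$, and
choose a grid $G$ of step $\delta$ which satisfies (\ref{grid}) with
$K_\theta=K(\theta)$ and $\cE_0=\cE(K)$. Fix smooth functions $\chi\>0$ and
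$0\<\alpha\<\pi/2$ on $\mR^d$ such that $\chi$ is even, vanishes for
$|t|_\infty\>0.6$ and satisfies $\sum_{p\in\mZ^d}\chi(t-p)^2=1$, while $\alpha=0$
for $|t|_\infty\<0.7$ and $\alpha=\pi/2$ for $|t|_\infty\>0.9$.

Split $G$ into $2^d$ subgrids of step $2\delta$. For $\theta$ in the subgrid
$\iota$ and $\varphi=\theta+\delta t$ with $|t|_\infty\<1$, put
$$
    u_\iota(\varphi):=\chi(t)/\sqrt2,\qquad
    \Pi_\iota(\varphi):=\Pi(\varphi)^{\alpha(t)},\qquad
    K_\iota(\varphi):=K(\theta)^{\alpha(t)}.
$$
These functions take the same constant values near the boundaries of all the
cubes. Hence, they are smooth on $\mT^d$, with $j$th derivatives
$O(\delta^{-j})$ for $j\<\ell$. For small $\delta$, Lemma~\ref{lem:smooth} and
the previous step give $\tau(\Pi_\iota,K_\iota)\<2\kappa$. Add $2^d$ further
indices by evaluating these functions at $-\varphi$ and conjugating, and define
reality as in the proof of Theorem~\ref{th:upper}. Then $u(\varphi)$ is a unit
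vector with $m=2^{d+1}$ nonnegative components.

Let $u_0:=m^{-1/2}(1,\ldots,1)^{\rT}$, and let $U_0$ be a real orthogonal matrix
with first column $u_0$. Since $|u+u_0|^2\>2$, the symbol
$$
    U:=\Big(2\frac{(u+u_0)(u+u_0)^*}{|u+u_0|^2}-I\Big)U_0
$$
is smooth. It is real and unitary, and its first column is $u$. Wherever
$u_\iota\ne0$, we have $\Pi_\iota=\Pi^0$. Therefore,
$U^*(\bigoplus_\iota\Pi_\iota)U=\Pi^0\oplus\Pi'$ holds exactly.
Lemma~\ref{lem:rep}, applied to $\bigoplus_\iota K_\iota$, gives a real
$O(1)$-admissible design $K'$ of order $(m-1)n+m\nu$, whose $\ell$th derivatives
are $O(\delta^{-\ell})$. Since $\chi^2$ is an even probability density, its cost
is
$$
    \cE(K')=N^{-d}\sum_{\theta\in G}\int_{\mR^d}\chi(t)^2
    F(\theta+\delta t,K(\theta))\rd t\<\cE(K)+O(\delta^2).
$$

\emph{Truncation and restoration of PR.} Multiply the $k$th Fourier coefficient
of $K'$ by $\zeta(2k/R)$, where $\zeta$ is a fixed smooth even function which
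equals $1$ near the origin and is supported in the cube $[-1,1]^d$. This is a
convolution with a rescaled Schwartz kernel of unit integral whose higher moments
vanish. By Taylor's formula, the resulting real symbol $K''$, of range at most
$R/2$, satisfies
$$
    \|K''-K'\|=O(\vartheta),\qquad\vartheta:=(R\delta)^{-\ell}.
$$
We choose $N$ so that $\delta\asymp R^{-\ell/(\ell+2)}$, in which case
$\vartheta\asymp\delta^2$. The defect $\Delta:=\Delta(K'')$ is a real
skew-Hermitian symbol of range $R$ and norm $O(\vartheta)$. Put
$Y_1:=\sqrt\vartheta\,I$ and $Y_2:=\Delta/(2\sqrt\vartheta)$. Append their
columns to the noise matrix
$\left[\begin{smallmatrix}b\\g\end{smallmatrix}\right]$ of $K''$, with the $j$th
columns of $Y_1$ and $Y_2$ forming a conjugate pair. This adds
$Y_1Y_2^*-Y_2Y_1^*=-\Delta$ to the defect, and so produces a controller $K_R$ of
range $R$. The new columns leave $\cA$, $\cC$ unchanged and add $O(\vartheta)$ to
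$\cB\cB^*$. By Lemma~\ref{lem:smooth}, $K_R$ is $O(1)$-admissible for large $R$,
and $\cE(K_R)\<\cE(K)+O(\delta^2+\vartheta)$.
\end{proof}

\section{Lower bounds from the optimal cost density}\label{sec:lower}

A bounded controller of range $R$ cannot change appreciably between wavenumbers
whose distance is much less than $1/R$. This limits how closely its cost density
can follow a nonsmooth function $F_*$.

\begin{thm}
\label{th:ridge}
For every $\kappa$, there are $\epsilon,M>0$ such that every $\kappa$-admissible
controller $K$ of range $R\>1$ and of any order satisfies
\begin{equation}
\label{ridge}
    \cE(K)-\cE_*\>\frac12\int_{\mT^d}
    \big(2F_*(\varphi)-F_*(\varphi+\delta)-F_*(\varphi-\delta)
    -MR|\delta|^2\big)_+\rd\varphi
\end{equation}
for all $\delta\in\mR^d$ with $|\delta|\<\epsilon/R$, where $(\cdot)_+$ is the
positive part.
\end{thm}
\begin{proof}
Put $V(\varphi):=F(\varphi,K(\varphi))-F_*(\varphi)\>0$ and
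$K_\pm:=K(\varphi\pm\delta)$. Bernstein's inequality \cite{Z_2002}, applied to
the scalar polynomials $z_1^*K(\cdot)z_2$ with unit vectors $z_1$, $z_2$, gives
\begin{equation}
\label{Bern}
    \|K(\varphi+\delta)-K(\varphi)\|\<\sqrt d\,\kappa R|\delta|.
\end{equation}
For small $\epsilon$, all the pairs used below therefore lie in the ball of
Lemma~\ref{lem:smooth} about $(\Pi(\varphi),K(\varphi))$. The PR condition does
not involve the wavenumber, so that $K_\pm$ compete in the infimum $F_*(\varphi)$.
Taylor's formula yields
$$
    F_*(\varphi)\<F(\varphi,K_\pm)
    =F_*(\varphi\pm\delta)+V(\varphi\pm\delta)
    \mp\delta\cdot\nabla_\varphi F(\varphi,K_\pm)+O(|\delta|^2).
$$
By Lemma~\ref{lem:smooth} and (\ref{Bern}), the two gradients differ by
$O(R|\delta|)$. Adding the two inequalities shows that
$V(\varphi+\delta)+V(\varphi-\delta)$ dominates the integrand in (\ref{ridge}).
It remains to note that $\int V=\cE(K)-\cE_*$.
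\end{proof}

Suppose $F_*$ has a \emph{ridge of codimension $q$} in the following sense: for
some $\epsilon_0>0$ and all small $\delta$ in a fixed direction,
$2F_*(\varphi)-F_*(\varphi+\delta)-F_*(\varphi-\delta)\>\epsilon_0|\delta|$ on a
set of measure at least $\epsilon_0|\delta|^q$. Taking $|\delta|$ to be a small
multiple of $1/R$ in (\ref{ridge}) bounds the loss from below by a positive
multiple of $R^{-1-q}$. If $q=1$ and $\cE_*$ is attained by an admissible design,
this matches Theorem~\ref{th:upper}.

\section{Coherent cooling of a lattice of cavities}\label{sec:cav}

Consider one cavity mode per site, so that $n=2$. Each cavity has a control port
of unit rate and is coupled to a thermal bath with loss and heating rates
$h_0\>h>0$. The fields sent to the controller probe the cavities through a real
scalar symbol $\beta$ of finite range (its values may be complex). The
Hamiltonian is phase insensitive. With $S:=\mathrm{diag}(1,-1)$, which
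anticommutes with $J$, this plant is
\begin{equation}
\label{cav}
    HJ=JH,\quad
    B=-\begin{bmatrix}\overline\beta I&\sqrt{h_0}\,I&\sqrt h\,S\end{bmatrix},
    \quad E=-I,\quad D=\begin{bmatrix}I&0&0\end{bmatrix}.
\end{equation}
By (\ref{AC}), we have $C=\beta I$ and $A=JH-\gamma I$, where $JH$ is
skew-Hermitian and
$$
    2\gamma:=1+|\beta|^2+h_0-h\>1.
$$
Take $\Sigma=\mathrm{diag}(I_2,0)$. Then $F=\Tr P_{11}$, where $P_{11}$ is the
plant block of $P$, and the cost is two plus four times the mean photon number
per cavity.

For $\mu\>1$, consider the static amplifier, of order zero, given by
\begin{equation}
\label{amp}
    f=\mu\frac{\overline\beta}{|\beta|}I,\qquad g=\sqrt{\mu^2-1}\,S,
\end{equation}
where $\overline\beta/|\beta|:=1$ if $\beta=0$. It is PR and yields
$\cA=JH-(\gamma+\mu|\beta|)I$ and $P=(1+2\cN(\mu))I$, with
$$
    \cN(\mu):=\frac{h+\mu^2-1}{2\gamma+2\mu|\beta|}.
$$
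Let $\cN_*:=\min_{\mu\>1}\cN(\mu)$. The derivative $\cN'(\mu)$ has the sign of
$\mu-\cN(\mu)|\beta|$, so the minimiser is $\mu_*=\max(1,\cN_*|\beta|)$. For a
single cavity, the formula for $\cN$ is due to Hamerly and Mabuchi
\cite[Eq.~(25)]{HM_2013}, whose numerical search singled out these amplifiers. We
need their optimality among controllers of all orders.

\begin{thm}
\label{th:exact}
For the plant (\ref{cav}), $F_*=2+4\cN_*$. Hence, $\cE_*$ is attained by the
design (\ref{amp}) with $\mu=\mu_*$, which is $\kappa$-admissible for some
$\kappa$.
\end{thm}
\begin{proof}
This design is measurable and bounded, has $\tau\<1$, and achieves the stated
value. For the lower bound, fix $\varphi$ and an arbitrary stabilising controller
$K$. Put
$$
    f_*:=\mu_*\overline\beta/|\beta|,\qquad
    \lambda:=\cN_*|\beta|/\mu_*\in[0,1].
$$
Then $\lambda\overline{f_*}=\cN_*\beta$ and $(1-\lambda)(\mu_*^2-1)=0$. Let
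$z\in\mC^2$ be a unit vector with $iJz=\pm z$, and define the scalar impulse
responses
$$
    \Phi(t):=\begin{bmatrix}z^*&0\end{bmatrix}\re^{t\cA}
             \begin{bmatrix}z\\0\end{bmatrix},\qquad
    \Psi(t):=\begin{bmatrix}z^*&0\end{bmatrix}\re^{t\cA}
             \begin{bmatrix}fz\\-ez\end{bmatrix}.
$$
Since $H$ commutes with $J$, we have $JHz=i\varpi z$ for a real $\varpi$. The
first block column of $\cA$ in (\ref{ABC}) shows that
$\dot\Phi=(i\varpi-\gamma)\Phi-\beta\Psi$. Also, $\Phi(0)=1$ and
$\Phi(\infty)=0$, so that
\begin{equation}
\label{energy}
    1=\int_0^\infty\big(2\gamma|\Phi|^2
      +2\Re(\beta\overline\Phi\Psi)\big)\rd t.
\end{equation}

As in the quantum limit for amplifiers \cite{C_1982}, we now use the commutation
relations to bound the noise. Put $\Omega:=I\pm(2\lambda-1)iJ\succcurlyeq0$. By
(\ref{PRloop}) and (\ref{Z}),
\begin{equation}
\label{order}
    P\pm(2\lambda-1)iJ
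    =\int_0^\infty\re^{t\cA}\cB\Omega\cB^*\re^{t\cA^*}\rd t.
\end{equation}
In each noise channel, $\Omega$ has the eigenvectors $z$ and $Sz$, with
eigenvalues $2\lambda$ and $2(1-\lambda)$. We retain $z$ in the probe and loss
channels and $Sz$ in the heating channel, and discard all the other nonnegative
terms. With $\cN_\pm:=(z^*P_{11}z-1)/2$, the quadratic form of (\ref{order}) at
the vector $(z,0)$ gives
$$
    \cN_\pm+\lambda\>\int_0^\infty\Big(\lambda|\overline\beta\Phi+\Psi|^2
    +\big(\lambda h_0+(1-\lambda)h\big)|\Phi|^2\Big)\rd t.
$$
Subtracting (\ref{energy}), multiplied by $\cN_*+\lambda$, and using the
definition of $\gamma$, we obtain
$$
    \cN_\pm-\cN_*\>\int_0^\infty\Big(\lambda|\Psi|^2
    -2\cN_*\Re(\beta\overline\Phi\Psi)
    +(h-\lambda-2\gamma\cN_*)|\Phi|^2\Big)\rd t.
$$
The equality $\cN_*=\cN(\mu_*)$ implies that
$$
    h-\lambda-2\gamma\cN_*=1-\lambda-\mu_*^2+2\lambda\mu_*^2=\lambda\mu_*^2.
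$$
The integrand is therefore $\lambda|\Psi-f_*\Phi|^2$. Since
$F=2+2\cN_++2\cN_-$, it follows that, for either choice of sign,
\begin{equation}
\label{square}
    F(\varphi,K)\>2+4\cN_*+2\lambda\int_0^\infty|\Psi-f_*\Phi|^2\rd t.
\end{equation}
In particular, $F_*\>2+4\cN_*$.
\end{proof}

Since $\cN_*\<h$, the optimal gain is $\mu_*=1$ whenever $h|\beta|\<1$, and then
$$
    F_*=2+\frac{4h}{(1+|\beta|)^2+h_0-h}.
$$
Unit gain adds no noise, so the optimal controller transmits the probe field in
full, however weak the signal in it is. Its phase is singular at simple zeros of
$\beta$, and $F_*$ has a ridge there. The remainder in (\ref{square}) gives the
lower bound even without a stability margin.

\begin{thm}
\label{th:sharp}
For the plant (\ref{cav}), suppose the zero set of $\beta$ contains a smooth
submanifold of codimension $q$ with a point at which $\nabla\beta\ne0$. Then, for
every $\kappa$, there is $\epsilon_0>0$ such that every stabilising controller
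$K$ of range $R\>1$ with $\max_\varphi\|K(\varphi)\|\<\kappa$, whatever its order
and relaxation time, satisfies
\begin{equation}
\label{sharp}
    \cE(K)-\cE_*\>\epsilon_0R^{-1-q}.
\end{equation}
If $q=1$, then, for every sufficiently large $\kappa$,
\begin{equation}
\label{law}
    \inf\big\{\cE(K):\ K\text{ is $\kappa$-admissible and of range }R\big\}
    -\cE_*\asymp R^{-2},\qquad R\to\infty.
\end{equation}
\end{thm}
\begin{proof}
Choose a unit vector $\varsigma\in\mR^d$ and a compact neighbourhood $W$ of the
given point in the submanifold, on which $\varsigma\cdot\nabla\beta\ne0$. If
$\varphi$ is within distance $\epsilon_1\delta$ of $\varphi_0\in W$, then the
points $\varphi_\pm:=\varphi\pm\delta\varsigma$ satisfy
$$
    \beta(\varphi_\pm)=\pm\delta\,\varsigma\cdot\nabla\beta(\varphi_0)
    +O(\epsilon_1\delta+\delta^2).
$$
Fix a small $\epsilon_1>0$. For all small $\delta>0$, these two values have
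nearly opposite phases. Hence, there is $\epsilon_2>0$ such that
\begin{equation}
\label{jump}
    |f_*(\varphi_\pm)|=1,\qquad|f_*(\varphi_+)-f_*(\varphi_-)|\>1,\qquad
    \lambda(\varphi_\pm)\>\epsilon_2\delta
\end{equation}
on a set of $\varphi$ of measure at least $\epsilon_2\delta^q$.

Use the same vector $z$ in (\ref{square}) at all wavenumbers. By (\ref{Bern}),
which needs only the bound on $\|K\|$, the symbols $\cA$, $e$, $f$ have norms
$O(1)$ and Lipschitz constants $O(R)$. Hence, there is $t_0>0$, independent of
$K$ and $R$, such that, for $0\<t\<t_0$, we have $|\Phi|\>1/2$, and $\Phi$,
$\Psi$ are $O(R)$-Lipschitz in $\varphi$. By (\ref{jump}), the values of
$\Psi-f_*\Phi$ at $\varphi_+$ and $\varphi_-$ then differ by at least
$1/2-O(R\delta)$. Take $\delta=\epsilon_3/R$, with $\epsilon_3>0$ so small that
(\ref{jump}) applies and this difference is at least $1/4$. By (\ref{square}),
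the excess density $V(\varphi):=F(\varphi,K(\varphi))-F_*(\varphi)$ satisfies
$$
    V(\varphi_+)+V(\varphi_-)\>\epsilon_2t_0\delta/16
$$
on the above set. Since $V\>0$ everywhere, integration gives (\ref{sharp}). The
upper bound in (\ref{law}) is Theorem~\ref{th:upper}(a), applied to the optimal
design of Theorem~\ref{th:exact}.
\end{proof}

The case $q=1$ occurs in a chain with the nearest neighbour field-mediated
interaction of \cite{VP_2014}. Let the $k$th probe field be reflected from the
cavities $k$ and $k+1$ in turn before it reaches the controller. With
$w_k^{(1)}$, $w_k^{(2)}$, $w_k^{(3)}$ denoting the probe, loss and heating
fields,
\begin{align*}
    \rd x_k&=-\tfrac12(3+h_0-h)x_k\rd t-\rd w_k^{(1)}-\rd y_{k-1}^+
    -\sqrt{h_0}\,\rd w_k^{(2)}-\sqrt h\,S\rd w_k^{(3)}-\rd\eta_k,\\
    \rd y_k^+&=x_k\rd t+\rd w_k^{(1)},\qquad
    \rd y_k=x_{k+1}\rd t+\rd y_k^+.
\end{align*}
This is (\ref{cav}) with $\beta=1+\re^{i\varphi}$ and $H=-iJ\sin\varphi$, and
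$\beta$ has a simple zero at $\pi$. Parallel chains of this kind satisfy
(\ref{law}) in every dimension, so the exponent in Theorem~\ref{th:upper}(a)
cannot be improved for any $d$. For $h\<1/2$, the optimal controller is
$f_*=\re^{-i\varphi/2}$ on $|\varphi|<\pi$. It translates the field by half a
lattice spacing, and its kernel decays only as the inverse of the distance.

In two dimensions, polynomial loss does not require a precise tuning of $\beta$.
The symbol $\beta=1+\re^{i\varphi_1}+\re^{i\varphi_2}$ has nondegenerate zeros at
$\pm(2\pi/3,-2\pi/3)$. By the inverse function theorem, they persist under small
changes of its coefficients. Thus, (\ref{sharp}) holds with $q=2$ on an open
subset of the family (\ref{cav}).

Finally, the singularity disappears if the same plant is controlled by static
heterodyne feedback. This corresponds to $f=f_0I$ and
$g=\begin{bmatrix}f_0S&I\end{bmatrix}$ with a scalar gain $f_0$, and the photon
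number is $(h+|f_0|^2)/(2\gamma+2\Re(f_0\beta))$; compare
\cite[Eq.~(21)]{HM_2013}. The best gain is
$$
    f_0=\frac{h\overline\beta}{\gamma+\sqrt{\gamma^2+h|\beta|^2}}.
$$
It is real analytic on $\mT^d$, so its truncations approach the optimal static
heterodyne cost exponentially fast in $R$. For the chain above, coherent
controllers with bounded coefficients can approach their own, lower optimum only
at the rate $R^{-2}$.

\end{document}
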